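# On the Largest Gain of Inner Iterations over Exact Solves in Nested Block Jacobi Multisplitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much faster a nested matrix multisplitting method can be than the same method with exact block solves. The outer splitting is block Jacobi without overlap, the numbers of inner steps are fixed, and the inner splittings are arbitrary. Time is measured by the sum of the energy norms of the powers of the synchronous iteration matrix. Suppose that exact solves take time $\kappa$ on a Stieltjes matrix of order $n$. Then every choice of inner splittings that converges under the cyclic schedule, and hence every asynchronously convergent choice, takes time at least $\kappa/(8\lceil\log_2 4n\rceil)-\sqrt{\kappa/2}$. Under the cyclic hypothesis the logarithm is necessary. If only synchronous convergence is required, time $O(\sqrt\kappa)$ is attainable when the matrix is diagonally dominant and each unknown is strongly coupled to another in its block. For the five-point Laplacian with line blocks, a single inner AOR sweep attains the synchronous spectral radius $1-\sqrt2\sin(\pi h/2)$.

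*Key words:* Solution of linear systems, Asynchronous parallel iteration, Matrix multisplitting, Inner iteration, Lower bound.

## 1. Introduction

Matrix multisplitting [2] distributes the system of linear equations

$$Ax=b,\qquad A\in L(R^n)\ \text{nonsingular},\quad x,b\in R^n \tag{1.1}$$

over $\alpha$ processors, each of which solves a sub-system at every step. Bai, Wang and Evans [1] replaced these solves by inner iterations. For suitable splittings of monotone matrices and $H$-matrices, they proved convergence under all asynchronous schedules and for all numbers of inner steps. Their experiments went outside the parameter range of their theorems, and found inner AOR sweeps somewhat faster than inner SOR sweeps. This raises the question of how much speed could be gained by extending their theorems to other inner splittings.

The comparison results known to us restrict the inner splittings. Under the sign conditions of Lanzkron, Rose and Szyld [3], the spectral radius decreases with the number of inner steps, so exact solves are best. Related results are in [4] and, for Hermitian positive definite matrices, in [5]. Closest in spirit is the work of Chow, Frommer and Szyld [6] on the second order Richardson method. They find that the range of its two scalar parameters in which asynchronous convergence can be proved excludes the synchronous optimum. Optimized Schwarz methods [7] also alter the local problems, but they use overlap or duplicated interface unknowns and lie outside our setting.

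In this paper $A$ is symmetric positive definite, the outer splitting is block Jacobi without overlap, and the numbers of inner steps are fixed. No sign, symmetry or convergence condition is imposed on the inner splittings. Section 2 defines the time of a method and a number $\kappa$, which for a Stieltjes matrix is the time taken with exact solves. We prove the following.

1. If $A$ is an $H$-matrix or $\alpha=2$, convergence under the cyclic schedule forces a time of at least $\kappa/(8\lceil\log_24\nu\rceil)-\sqrt{\kappa/2}$, where $\nu\le n$ counts the slowest modes (Theorem 4.1). Thus the conclusion of the theorems in [1] limits the speed, whatever hypotheses are used to reach it.
2. There are Stieltjes examples that converge under the cyclic schedule and take time $O(\kappa/\log n)$ (Theorem 4.2).
3. Under the synchronous schedule alone, time $O(\sqrt\kappa)$ is attainable for diagonally dominant matrices with strong couplings inside the blocks (Theorem 4.3). This order is optimal for that class (Theorem 5.3).
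4. On the test problem of [1], with the points of each line in odd–even order, synchronous inner AOR attains spectral radius $1-\Theta(h)$, whereas inner SOR with $0<\omega<2$ attains at best $1-O(h^2)$ (Theorems 5.1 and 5.2).

We first recall the method. Let $A=M_i-N_i$ and $M_i=F_i-G_i$ $(i=1,\dots,\alpha)$, with $M_i$ and $F_i$ nonsingular, and let $E_i\ge0$ be diagonal with $\sum_iE_i=I$. A *schedule* consists of nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$, containing each $i$ infinitely often, and integers $0\le s_i(p)\le p$ with $s_i(p)\to\infty$.

**METHOD I** (see [1]). At step $p$, each processor $i\in J(p)$ starts from $y=x^{s_i(p)}$ and performs $m_{i,p}$ times the inner step

$$y\leftarrow F_i^{-1}\big(G_iy+N_ix^{s_i(p)}+b\big).$$

The result is called $x^{i,p}$. For $i\notin J(p)$ put $x^{i,p}=x^p$. Then $x^{p+1}=\sum_iE_ix^{i,p}$.

**METHOD II** (see [1]) is the case $F_i=(D_i-rL_i)/\omega$, with $D_i=\operatorname{diag}(M_i)$ and, in this paper, $-L_i$ the strictly lower triangular part of $M_i$. Its inner steps are AOR sweeps, and are SOR sweeps when $r=\omega$.

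## 2. Nested Block Jacobi Multisplitting Methods

From now on $A$ is symmetric positive definite and is partitioned into blocks $A_{ij}$ $(i,j=1,\dots,\alpha)$. The weight $E_i$ is the coordinate projection onto block $i$. Every processor uses the outer splitting

$$M=\operatorname{diag}(A_{11},\dots,A_{\alpha\alpha}),\qquad N=M-A=N_L+N_L^T,$$

where $N_L$ is strictly block lower triangular. The inner splittings are block diagonal. Processor $i$ needs only its own block, so we write its inner splitting as $A_{ii}=F_i-G_i$. We take $m_{i,p}=m_i$ and put

$$P_i=\sum_{j=0}^{m_i-1}(F_i^{-1}G_i)^jF_i^{-1},\qquad P=\operatorname{diag}(P_1,\dots,P_\alpha). \tag{2.1}$$

A processor that reads $x$ then writes $x_i+P_i(b-Ax)_i$ into block $i$.

We need only two schedules, both with $s_i(p)=p$. In the *synchronous* schedule all processors act at every step. In the *cyclic* schedule they act one at a time, in the order $1,\dots,\alpha$. The error matrices of one synchronous step and of one cycle are

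$$T=I-PA,\qquad T_c=(I-E_\alpha PA)\cdots(I-E_1PA).$$

Let $\|x\|_A=(x^TAx)^{1/2}$, and let $\|\cdot\|$ be the Euclidean norm. The *time* of the method is

$$t(T)=\sum_{p\ge0}\|T^p\|_A .$$

An estimate $\|T^p\|_A\le Cq^p$ with $q<1$ gives $t(T)\le C/(1-q)$. If $k$ steps halve every error and no error ever grows by more than a factor $C$, then $t(T)\le2Ck$. So a lower bound on $t(T)$ bounds the product of the number of steps and the transient growth.

Let $\kappa\ge1$ be the largest eigenvalue of $A^{-1}M$, and let $\nu$ be the number of its eigenvalues exceeding $\kappa/2$, counted with multiplicity. Exact solves give $T=M^{-1}N$, which is self-adjoint in the $A$-inner product. If $A$ is a Stieltjes matrix, this $T$ is also nonnegative, so that

$$t(M^{-1}N)=1/\big(1-\rho(M^{-1}N)\big)=\kappa .$$

## 3. Concepts and Lemmas

We write $X\preceq Y$ when $Y-X$ is positive semidefinite. For $\lambda\ne1$ we have

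$$|\lambda|\le1\iff\operatorname{Re}\frac1{1-\lambda}\ge\frac12. \tag{3.1}$$

Put $x_{jk}^\pm=x_j\pm\operatorname{sgn}(a_{jk})x_k$, where $j$ and $k$ index single unknowns. If $A$ is (weakly) diagonally dominant, then

$$x^TAx\ge\sum_{j>k}|a_{jk}|\,(x_{jk}^+)^2. \tag{3.2}$$

The first lemma shows that the two schedules differ by a term which does not depend on the inner splittings.

**Lemma 1.** *If $\rho(T)<1$, then $I-T_c$ is nonsingular and*

$$(I-T_c)^{-1}=(I-T)^{-1}-A^{-1}N_L .$$

*Proof.* Since $PA=I-T$ is nonsingular, so is $P$. Let $d=(I-T_c)\varepsilon$. When processor $i$ acts, the error is $\varepsilon-\sum_{j<i}E_jd$. Hence $d_i=P_i(A\varepsilon+N_Ld)_i$, that is, $(P^{-1}-N_L)(I-T_c)=A$. It remains to note that $(I-T)^{-1}=A^{-1}P^{-1}$. ∎

**Lemma 2.** *If $A$ is an $H$-matrix or $\alpha=2$, then $A\preceq2M$ and*

$$\|A^{-1}(N_L-N_L^T)\|_A\le\sqrt{2\kappa}.$$

*Proof.* Put $A'=2M-A$, so that $A'\preceq2\kappa A$.

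If $A$ is an $H$-matrix, a positive diagonal congruence makes it diagonally dominant and does not affect the assertions. The matrix $A'$ is obtained from $A$ by changing the signs of the entries outside the diagonal blocks. Let $\sum'$ denote summation over these entries with $j>k$. Then (3.2), applied to $A'$, gives $x^TA'x\ge\sum'|a_{jk}|(x^-_{jk})^2\ge0$. Moreover,

$$x^T(N_L-N_L^T)y=\tfrac12{\sum}'|a_{jk}|\,\big(x^+_{jk}y^-_{jk}-x^-_{jk}y^+_{jk}\big).$$

By the Cauchy–Schwarz inequality, the modulus of this sum is at most $\sqrt{2\kappa}\,\|x\|_A\|y\|_A$.

If $\alpha=2$, put $S=E_1-E_2$. Then $A'=SAS$ is positive definite, and $\|Sx\|_A\le\sqrt{2\kappa}\,\|x\|_A$. Since $N_L-N_L^T=(SA-AS)/2$, the same bound follows. ∎

The next lemma refines an inequality of Kahan [8], to whom the bisection of a Schur form is due. We replace the order of the matrix by the number of its large eigenvalues.

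**Lemma 3.** *Let $H$ be Hermitian, with largest eigenvalue $\kappa>0$ and with $\nu$ eigenvalues exceeding $\kappa/2$. If all eigenvalues of $H+Z$ have nonpositive real parts, then $\kappa\le4\ell\|Z\|$, where $\ell=\lceil\log_24\nu\rceil$.*

*Proof.* After a unitary similarity, $H+Z$ is upper triangular. For an interval $\mathcal I$ of indices, let $\lambda(\mathcal I)$ be the largest eigenvalue of the corresponding principal submatrix of $H$. Let $\Pi$ be the spectral projection of $H$ for the eigenvalues above $\kappa/2$, and call $\sum_{j\in\mathcal I}\Pi_{jj}$ the weight of $\mathcal I$. The total weight is $\nu$. We have three estimates.

(a) For a single index, $\lambda(\{j\})=\operatorname{Re}(H+Z)_{jj}-\operatorname{Re}Z_{jj}\le\|Z\|$.

(b) If $\mathcal I$ has weight at most $1/2$, then $\lambda(\mathcal I)\le3\kappa/4$, because $H\preceq\frac\kappa2(I+\Pi)$.

(c) For adjacent intervals, the lower block of $H$ that couples them equals the corresponding block of $-Z$. Hence $\lambda(\mathcal I_1\cup\mathcal I_2)\le\max\{\lambda(\mathcal I_1),\lambda(\mathcal I_2)\}+\|Z\|$.

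Working from left to right, repeatedly cut off the shortest interval of weight greater than $1/2$, and separate its last index from the rest of it. This can be done at most $2\nu-1$ times. We obtain a partition into fewer than $4\nu$ intervals, each covered by (a) or (b). Merging neighbours in pairs restores the whole index set in at most $\ell$ rounds. By (c),

$$\kappa\le\max\{\|Z\|,3\kappa/4\}+\ell\|Z\|,$$

and the assertion follows. ∎

## 4. Rate Analysis of Method I

### 4.1 Methods that converge under the cyclic schedule

**Theorem 4.1.** *Let $A$ be symmetric positive definite, and assume that $A$ is an $H$-matrix or $\alpha=2$. For arbitrary inner splittings $A_{ii}=F_i-G_i$ and arbitrary $m_i\ge1$, the condition $\rho(T_c)\le1$ implies*

$$t(T)\ \ge\ \frac{\kappa}{8\ell}-\sqrt{\frac\kappa2},\qquad \ell=\lceil\log_24\nu\rceil. \tag{4.1}$$

*In particular, (4.1) holds if Method I converges for all schedules and all starting vectors.*

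*Proof.* We may assume $\rho(T)<1$, since otherwise $t(T)=\infty$. Lemma 1 and the identity $2N_L=M-A+(N_L-N_L^T)$ give

$$I-2(I-T_c)^{-1}=A^{-1}M+Z,\qquad Z=A^{-1}(N_L-N_L^T)-2(I-T)^{-1}.$$

By (3.1), the eigenvalues of the left side have nonpositive real parts. The matrix $A^{-1}M$ is self-adjoint in the $A$-inner product. Lemma 2 and the Neumann series give $\|Z\|_A\le\sqrt{2\kappa}+2t(T)$. Applying Lemma 3 in that inner product, we obtain $\kappa\le4\ell(\sqrt{2\kappa}+2t(T))$, which is (4.1). ∎

For a Stieltjes matrix with $\kappa\ge128\ell^2$, the gain $\kappa/t(T)$ over exact solves is therefore at most $16\ell$. The numbering of the blocks is arbitrary, so a method that violates (4.1) diverges under *every* cyclic order.

We next show that a logarithmic gain does occur. The construction builds a nested method around the classical triangular matrix with entries $1/(j-l)$, which also shows that Kahan's inequality has the right order [8].

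**Theorem 4.2.** *For every $k\ge1$ there are Stieltjes matrices of order $n=4k$, with $\alpha=2$ and arbitrarily large $\kappa$, and inner splittings with $m_1=m_2=1$, such that*

$$\rho(T_c)<1\qquad\text{and}\qquad t(T)\le\frac{2\kappa}{\ln(k+1)}.$$

*Proof.* The proof has three parts.

*Part I. Construction.* Let $C\in L(R^k)$ have entries $1/(j-l)$ for $j>l$ and zero otherwise. Put

$$H_0=2I+C+C^T,\qquad S_0=3I+C-C^T.$$

The Toeplitz matrix $H_0$ has symbol $2-2\ln|2\sin(\varphi/2)|\ge2-2\ln2>0$, so it is positive definite. Its Rayleigh quotient at $(1,\dots,1)^T$ is $2\sum_{j\le k}1/j\ge2\ln(k+1)$. Hilbert's inequality gives $\|C-C^T\|\le\pi$. Hence $S_0$ is normal, with eigenvalues $3+\mathrm iy$, $|y|\le\pi$. All eigenvalues of $S_0-H_0=I-2C^T$ equal $1$.

Apply one orthogonal similarity to both matrices so that $H_0$ becomes diagonal, and define

$$H=I_2\otimes H_0,\quad S=I_2\otimes S_0,\quad X=H^{-1/2}SH^{-1/2},\quad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes H_0^{-1/2}.$$

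For large $\gamma$ and small $\eta>0$ take

$$A=\begin{pmatrix}I&-B\\-B&I\end{pmatrix},\quad B=I-\eta H^{-1},\quad F_1=\tfrac12X+\gamma\Omega,\quad F_2=\tfrac12X-\gamma\Omega .$$

Then $A$ is a Stieltjes matrix, $M=I$, $P_i=F_i^{-1}$, and

$$\kappa=\|H\|/\eta\ge2\ln(k+1)/\eta. \tag{4.2}$$

*Part II. Choice of $\gamma$.* Consider

$$W=P_1+P_2=P_2XP_1,\qquad W_c=P_1+P_2-P_2P_1=P_2(X-I)P_1 .$$

These matrices are similar to $P_1P_2X$ and $P_1P_2(X-I)$. Since $\Omega^2=-H^{-1}$, we have $\gamma^2P_1P_2\to H$ as $\gamma\to\infty$. The matrices $HX$ and $H(X-I)$ are similar to $S$ and $S-H$, whose eigenvalues have positive real parts. We can therefore fix $\gamma$, independently of $\eta$, so that

$$\rho(I-W)<1,\qquad\rho(I-W_c)<1. \tag{4.3}$$

*Part III. The limit $\eta\to0$.* Both $T$ and $T_c$ have the form $I-QA$, with $Q=P$ and $Q=(P^{-1}-N_L)^{-1}=P+PN_LP$, respectively. In the coordinates $(x_1\pm x_2)/\sqrt2$ we have $A=\operatorname{diag}(\eta H^{-1},2I-\eta H^{-1})$. Thus

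$$A^{1/2}QA^{1/2}=\begin{pmatrix}\eta U_{11}&\sqrt\eta\,U_{12}\\ \sqrt\eta\,U_{21}&U_{22}\end{pmatrix}, \tag{4.4}$$

where $U=\Delta Q\Delta$ and $\Delta=\operatorname{diag}\big(H^{-1/2},(2I-\eta H^{-1})^{1/2}\big)$. The matrix $U$ is smooth in $\eta$ near $0$. At $\eta=0$, direct calculation gives

$$U_{22}=W,\quad (U^{-1})_{11}=\tfrac12S\quad\text{for }T;\qquad U_{22}=W_c,\quad (U^{-1})_{11}=\tfrac12(S-H)\quad\text{for }T_c .$$

We now decouple the slow and fast variables in the usual way. The subspaces $\{(y,\sqrt\eta Zy)\}$ and $\{(\sqrt\eta Z'y,y)\}$ are invariant under (4.4) if

$$U_{21}+U_{22}Z=\eta Z(U_{11}+U_{12}Z),\qquad U_{12}+\eta U_{11}Z'=Z'(U_{22}+\eta U_{21}Z').$$

Since $U_{22}$ is nonsingular at $\eta=0$, the implicit function theorem gives solutions that tend to $-U_{22}^{-1}U_{21}$ and $U_{12}U_{22}^{-1}$. On the two subspaces, (4.4) acts as $\eta(U_{11}+U_{12}Z)$ and $U_{22}+\eta U_{21}Z'$. The limit of $U_{11}+U_{12}Z$ is the Schur complement $((U^{-1})_{11})^{-1}$. Hence similarities of the form $I+O(\sqrt\eta)$ carry $A^{1/2}TA^{-1/2}$ and $A^{1/2}T_cA^{-1/2}$ into

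$$\big(I-2\eta S^{-1}+o(\eta)\big)\oplus\big(I-W+o(1)\big)$$

and

$$\big(I-2\eta(S-H)^{-1}+o(\eta)\big)\oplus\big(I-W_c+o(1)\big).$$

The second expression and (4.3) give $\rho(T_c)<1$ for small $\eta$. In the first, the symmetric part of $2S^{-1}$ has eigenvalues at least $6/(9+\pi^2)$. By (4.3), the norms of the powers of $I-W+o(1)$ have a bounded sum. Therefore

$$t(T)\le(1+o(1))\frac{9+\pi^2}{6\eta}+O(1)<\frac4\eta$$

for small $\eta$. Together with (4.2), this proves the theorem. ∎

Since $\nu\le n$, the factor $\ell$ in (4.1) cannot be replaced by a nondecreasing function that is $o(\log\nu)$. We have proved convergence of these examples only under the synchronous and cyclic schedules, and we do not claim that their inner splittings are convergent. We do not know whether the logarithm is still needed when convergence under all schedules is required.

### 4.2 Synchronous methods

Without the hypothesis on $T_c$, the gain can be of order $\sqrt\kappa$. The idea is that some error components within a block always have large energy, and a nonsymmetric inner splitting can use them to store momentum. Acceleration by momentum goes back to Frankel [9], and acceleration by skew-symmetric terms is known for diffusions [10]. The proof combines a weak approximation property, as in algebraic multigrid [11], with a modified energy, as in the theory of hypocoercivity [12].

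**Theorem 4.3.** *Let $A$ be symmetric positive definite and diagonally dominant. Suppose that every index $j$ has an index $k\neq j$ in its own block with $|a_{jk}|\ge\theta a_{jj}$, where $\theta>0$. Then, for any prescribed $m_i\ge1$, there are inner splittings with $\rho(F_i^{-1}G_i)<1$ such that*

$$\|T^p\|_A\le\frac32\exp\Big(-\frac p{1220}\sqrt{\frac\theta\kappa}\Big),\qquad p=0,1,2,\dots$$

*In particular, $t(T)\le2000\sqrt{\kappa/\theta}$.*

*Proof.* *Part I. Choice of coordinates.* In the graph of each block, with weights $|a_{jk}|$, take a spanning forest of maximum weight. At each vertex $j$ it contains an edge $\{j,k(j)\}$ that is heaviest at $j$ within the block, so $|a_{j,k(j)}|\ge\theta a_{jj}$. Colour the forest properly with two colours. Let $\mathcal C$ be the union over the blocks of the smaller colour class. Then $k(j)\in\mathcal C$ whenever $j\notin\mathcal C$. The space

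$$V=\{y:\ y^+_{j,k(j)}=0\ \text{ for all }j\notin\mathcal C\}$$

is a direct sum of subspaces of the blocks, each of at most half the dimension of its block. Given $x$, let $y\in V$ agree with $x$ on $\mathcal C$. From $M\preceq2\operatorname{diag}(A)$ and (3.2),

$$(x-y)^T(2M)(x-y)\le4\sum_{j\notin\mathcal C}a_{jj}\,(x^+_{j,k(j)})^2\le\frac4\theta\,x^TAx .$$

Make a block diagonal change of variables after which $2M=I$ and $x=(u,v,w)$. Here $V=\{v=0,\,w=0\}$, and each block contains equally many coordinates of $u$ and of $v$, which we pair within the block. Put

$$K=\min\{4/\theta,2\kappa\},\qquad\Lambda=\sqrt{2\kappa K},\qquad\delta=K/\Lambda\le1 .$$

By Lemma 2, the definition of $\kappa$, and the preceding estimate,

$$A\preceq I,\qquad\|u\|^2\le\frac\Lambda\delta\,x^TAx,\qquad\|v\|^2+\|w\|^2\le\delta\Lambda\,x^TAx. \tag{4.5}$$

*Part II. The inner splittings.* For $g=(g_u,g_v,g_w)$ define

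$$Pg=\tau d,\qquad d=(g_u+g_v,\ \delta g_v-g_u,\ g_w),\qquad\tau=1/8 .$$

Then $P$ is block diagonal and $\|d\|\le2\|g\|$. The eigenvalues of $I-PM=I-P/2$ either equal $15/16$ or have squared modulus $1-15(1+\delta)/256$. The binomial series defines real matrices $R_i=(I-P_i/2)^{1/m_i}$ with $\rho(R_i)<1$. Take $F_i=A_{ii}(I-R_i)^{-1}$. Then $F_i^{-1}G_i=R_i$, and the sum in (2.1) equals $(I-R_i^{m_i})A_{ii}^{-1}=P_i$.

*Part III. Decay of the error.* Let $\varepsilon=(u,v,w)$, $g=A\varepsilon$ and $Y(u,v,w)=(v,u,0)$. Define

$$\Phi_0=\varepsilon^TA\varepsilon,\qquad\Phi_1=g^TYg,\qquad\Phi_2=-\varepsilon^TY\varepsilon,$$

$$q=g^Td=\|g_u\|^2+\delta\|g_v\|^2+\|g_w\|^2 .$$

By (4.5), $|\Phi_1|\le\|g\|^2\le\Phi_0$ and $|\Phi_2|\le2\Lambda\Phi_0$. A prime will denote the value at $T\varepsilon=\varepsilon-\tau d$. First,

$$\Phi_0'-\Phi_0=-2\tau q+\tau^2\|d\|_A^2. \tag{4.6}$$

Next, the vector $e=d-Yg=(g_u,\delta g_v-2g_u,g_w)$ satisfies $\|e\|_A^2\le\|e\|^2\le6q$. Hence

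$$\Phi_1'-\Phi_1=-2\tau(d-e)^TAd+\tau^2(Ad)^TYAd\le-\tau(1-\tau)\|d\|_A^2+6\tau q. \tag{4.7}$$

Finally, (4.5) and the inequality $\|g_u+2g_v\|^2+\|g_w\|^2\le5q/\delta$ give

$$(Y\varepsilon)^Td=-\Phi_0+v^T(g_u+2g_v)+w^Tg_w+\delta u^Tg_v\le-\Phi_0+(1+\sqrt5)\sqrt{\Lambda\Phi_0q}.$$

Since $(1+\sqrt5)^2<11$ and $\|d\|^2\le4\Phi_0$, it follows that

$$\Phi_2'-\Phi_2=2\tau(Y\varepsilon)^Td-\tau^2d^TYd\le-\tfrac\tau2\Phi_0+11\tau\Lambda q. \tag{4.8}$$

The function $\Phi=\Phi_0+\Phi_1/7+\Phi_2/(10\Lambda)$ lies between $\frac{23}{35}\Phi_0$ and $\frac{47}{35}\Phi_0$. When (4.6)–(4.8) are combined, the terms in $\|d\|_A^2$ cancel, and the coefficient of $\tau q$ is $-2+\frac67+\frac{11}{10}<0$. Thus

$$\Phi'\le\Phi-\frac{\Phi_0}{160\Lambda}\le\Big(1-\frac1{215\Lambda}\Big)\Phi .$$

Consequently $\|T^p\|_A\le\sqrt{47/23}\,e^{-p/(430\Lambda)}$. Since $\Lambda\le\sqrt{8\kappa/\theta}$, the theorem follows. ∎

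The coupling hypothesis cannot simply be omitted, however large the blocks are. Let $0<\mu<1$ and $\alpha\ge1/(1-\mu)$, and take

$$A=\Big(I_\alpha-\frac{\mu}{\alpha-1}(\mathbf 1\mathbf 1^T-I_\alpha)\Big)\otimes I_k ,$$

so that $M=I$ and $\kappa=1/(1-\mu)$. The diagonal blocks of $A^{-1}$ all equal $\beta I$, with $0<\beta\le2$. If $\rho(T)<1$, then (3.1) gives $\beta\operatorname{tr}P^{-1}=\operatorname{tr}(I-T)^{-1}\ge\alpha k/2$. Hence one of the $k$ unit vectors $x=\alpha^{-1/2}\mathbf 1\otimes e_l$ satisfies $x^TA(I-T)^{-1}x=x^TP^{-1}x\ge1/4$. As $x^TAx=1/\kappa$, we get $t(T)\ge\kappa/4$ for all inner splittings.

## 5. Rate Analysis of Method II

We turn to the test problem of [1],

$$A=\mathrm{BlockTridiag}(-I,\widetilde B,-I)\in L(R^{\tilde n^2}),\qquad\widetilde B=\mathrm{tridiag}(-1,4,-1)\in L(R^{\tilde n}),$$

with $\tilde n\ge2$ and one grid line per block. In [1] the processors share some lines. All processors that carry weight on a line compute the same values there, so the synchronous iteration of [1] is the one considered here.

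Write $\widetilde B=4I-L-L^T$, where $L$ is strictly lower triangular in the chosen numbering of a line. We consider the *natural* numbering and the *odd–even* numbering, in which the odd points come first. Method II has $F_i=(4I-rL)/\omega$, and we take $m_i=m$. Put

$$h=\frac1{\tilde n+1},\qquad\sigma=\cos\pi h,\qquad\delta=\sqrt{1-\sigma}=\sqrt2\sin\frac{\pi h}2 .$$

Let $\phi_k$ be the normalized vector with components $\sin(jk\pi h)$. We write $\mu=\cos l\pi h$ for the mode $\phi_l$ across the lines, and $c=\cos k\pi h$ for the mode $\phi_k$ along them.

**Theorem 5.1.** *Consider Method II for this problem under the synchronous schedule.*

(a) *With either numbering, the choice $m=1$, $\omega=1$, $r=4/(1+\delta)^2$ gives $\rho(T)=1-\delta$.*

(b) *There is an absolute constant $c_0>0$ such that, with the odd–even numbering and for every $m\ge1$, some $r\in[1,5]$ and $\omega\in(0,1]$ give $\rho(T)\le1-c_0\delta$.*

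*Proof.* (a) We argue as in Young's analysis of SOR [13]. After a sine transform across the lines, the eigenvalues of $T$ are the zeros of

$$\det\big((4\lambda-2\mu)I-(1-r+r\lambda)L-L^T\big).$$

With the points listed in natural order, this matrix is tridiagonal. For both choices of $L$, opposite off-diagonal entries have product $1-r+r\lambda$. The eigenvalues are therefore the roots of the quadratics

$$f(\lambda)=(2\lambda-\mu)^2-c^2(1-r+r\lambda).$$

Put $\varrho=1-\delta$. For $\mu=c=\sigma$, expansion gives $f(\lambda)=4(\lambda-\varrho)^2$. Thus $\varrho$ is an eigenvalue, and $\sigma^2(1-r+r\varrho)=(2\varrho-\sigma)^2$.

In general $|\mu|,|c|\le\sigma\le2\varrho$, so the last identity gives $f(\varrho)\ge0$. Since $r>1$, also $f(-\varrho)\ge0$. The product of the roots is $(\mu^2+(r-1)c^2)/4$, which lies between $0$ and $r\sigma^2/4=\varrho^2$. These three facts place both roots in the disc $|\lambda|\le\varrho$.

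(b) For $c>0$, use as a basis the normalized restrictions of $\phi_k$ to the odd and to the even points. The matrices $M$, $A$ and $4I-rL$ reduce to

$$\hat M=\begin{pmatrix}4&-2c\\-2c&4\end{pmatrix},\qquad\hat A=\hat M-2\mu I,\qquad\hat F=\begin{pmatrix}4&0\\-2rc&4\end{pmatrix}.$$

If $\tilde n$ is odd, the remaining one-dimensional blocks are covered by $c=0$. Take $\omega=\tau/m$, where $\tau\le1/10$ is a sufficiently small absolute constant. By (2.1), $P$ reduces to

$$\hat P=\tau\sum_{j\ge0}\binom m{j+1}m^{-j-1}(-\tau\hat F^{-1}\hat M)^j\hat F^{-1}.$$

The scalar coefficients in this sum are at most $1/(j+1)!$. Hence $\hat P/\tau=\hat F^{-1}+O(\tau)$, together with its first derivative in $c$, uniformly in $m$, $c\in[0,1]$ and $r\in[1,5]$. The trace and determinant of $\hat P\hat A/\tau$ are therefore

$$e_1=2-\mu-\tfrac14rc^2+\tau\psi(\mu,c,r),\qquad e_2=\tfrac14\eta\,(2-\mu+c)(1+O(\tau)),$$

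where $\eta=2-\mu-c$. The function $\psi$ is uniformly bounded and uniformly Lipschitz in $(\mu,c)\in[-1,1]\times[0,1]$.

Since $0<\delta\le2^{-1/2}<3/4$, the intermediate value theorem gives $r\in[1,5]$ with $e_1=\delta$ at $\mu=c=1$. For all modes we then have

$$2\delta^2\le\eta\le3,\qquad\delta+\eta/5\le e_1\le\delta+3\eta,\qquad\eta/5\le e_2\le2\eta .$$

The eigenvalues of $T$ are $1-\tau z$, where $z^2-e_1z+e_2=0$. For nonreal roots,

$$|1-\tau z|^2=1-\tau e_1+\tau^2e_2\le1-\tau\delta .$$

Real roots are positive and satisfy

$$10\ge e_1\ge z\ge\frac{e_2}{e_1}\ge\frac{2\delta}{5(1+6\delta)}\ge\frac\delta{14}.$$

Thus $c_0=\tau/14$ will do. ∎

With the odd–even numbering, $T$ in both parts is orthogonally similar to a direct sum of uniformly bounded blocks of order at most two. Their Schur forms give $\|T^p\|\le(1+Cp)\rho(T)^{p-1}$, with an absolute constant $C$. We claim no such bound for the natural numbering.

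**Theorem 5.2.** *Consider Method II for this problem with the odd–even numbering and any $r$, $\omega>0$ and $m$. Let $T_c$ belong to the cyclic schedule that treats the odd lines before the even lines. If $\rho(T_c)\le1$, then*

$$\rho(T)\ge1-8\sin^2\pi h .$$

*In particular, this bound holds for any number of inner SOR sweeps with $0<r=\omega<2$.*

*Proof.* Assume $\rho(T)<1$. Let $\mathcal U$ be the four-dimensional span of the vectors $\phi_l\otimes\phi_k$ with $k,l\in\{1,\tilde n\}$. It is also spanned by the restrictions of $\phi_1\otimes\phi_1$ to the four parity classes of the grid. It is therefore invariant under $A$, $P$, $N_L$, $N_L^T$, $T$ and $T_c$. Taking traces on $\mathcal U$, we find

$$\operatorname{tr}A^{-1}N_L=\tfrac12\operatorname{tr}A^{-1}N=\tfrac12\sum_{\mu,c=\pm\sigma}\frac\mu{2-\mu-c}=\tfrac12\cot^2\pi h .$$

Lemma 1 and (3.1) now give

$$\frac4{1-\rho(T)}\ge\operatorname{tr}(I-T)^{-1}\ge2+\tfrac12\cot^2\pi h\ge\frac1{2\sin^2\pi h}.$$

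If $0<r=\omega<2$, a cycle consists of point SOR relaxations for (1.1). None of them increases the $A$-norm of the error, so $\rho(T_c)\le1$. ∎

The last theorem allows arbitrary inner splittings, which may differ from line to line. Its second part uses the familiar finite propagation argument; compare [14].

**Theorem 5.3.** *Consider Method I for this problem, with line blocks and arbitrary inner splittings. Then $\kappa=(2-\sigma)/(2-2\sigma)\sim(\pi h)^{-2}$, and the following hold.*

(a) *If $\tilde n\ge7$ and $\rho(T_c)\le1$ for some cyclic order, then $t(T)\ge\kappa/16-\sqrt{\kappa/2}$.*

(b) *If $\tilde n\ge4$, then $\|T^p\|_A\ge1/10$ for all $p\le\tilde n/4$.*

*Proof.* The eigenvalues of $M^{-1}A$ are $1-\mu/(2-c)$. The smallest occurs at $\mu=c=\sigma$, which gives $\kappa$.

(a) The second smallest eigenvalue occurs when one of $\mu$, $c$ is replaced by $2\sigma^2-1$. Its ratio to the smallest is $(3+2\sigma)/2$ or $(3+2\sigma)(2-\sigma)/(6-4\sigma^2)$. Both are at least $2$ when $\sigma\ge\cos(\pi/8)$. Thus $\nu=1$, and Theorem 4.1 applies with $\ell=2$.

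(b) Define $\gamma>0$ by $\cosh\gamma=2-\sigma$, so that $\gamma\le\pi h$. Put $\beta=2(1-\sigma)=4\sinh^2(\gamma/2)$. Let $\varepsilon$ equal $g_j\phi_1$ on line $j$, where

$$g_j=\sinh\big(\gamma\min\{j,\tilde n+1-j\}\big),\qquad 0\le j\le\tilde n+1 .$$

Then

$$\|\varepsilon\|_A^2=\sum_{j=1}^{\tilde n+1}\big(\beta g_j^2+(g_j-g_{j-1})^2\big)\le(\tilde n+1)\beta\cosh\pi .$$

The vector $A\varepsilon$ vanishes on the lines $j\le(\tilde n-1)/2$. Since $P$ is block diagonal, induction shows that $T^p\varepsilon=\varepsilon$ on the lines $j\le(\tilde n+1)/2-p$. For $p\le\tilde n/4$ it follows that

$$\|T^p\varepsilon\|_A^2\ge\sum_{1\le j\le\tilde n/4}(g_j-g_{j-1})^2\ge\lfloor\tilde n/4\rfloor\beta\ge(\tilde n+1)\beta/8 .$$

Since $8\cosh\pi<100$, the assertion follows. ∎

Theorem 4.3 applies to this problem with $\theta=1/4$, and exact line solves converge under all schedules by [1]. Hence the least possible time is $\Theta(h^{-1})$ among all inner splittings, and $\Theta(h^{-2})$ among those that converge under all schedules of the lines.

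## 6. Numerical Values

Table I evaluates our formulas at $n=6400$, the size used in [1], for the odd–even numbering and the synchronous schedule. The last column is $\ln10^{-7}/\ln\rho(T)$, rounded. These are evaluations of the formulas, not measured runs.

**Table I.** Line blocks, $\tilde n=80$

| Inner method | $\rho(T)$ | Asymptotic number of steps |
|---|---|---|
| Exact line solves | $0.99850$ | $10700$ |
| Any SOR or AOR choice covered by Theorem 5.2 | $\ge0.98797$ | $\ge1330$ |
| One AOR sweep, $\omega=1$, $r=4/(1+\delta)^2\approx3.7893$ | $0.97258$ | $580$ |

The experiments in [1] used $r\le1.4$, far from the value in the last row. With that value, a single sweep is asymptotically about eighteen times as fast per step as exact line solves. By Theorem 5.2, the same method diverges if the odd and even lines merely take turns, even though no processor ever reads outdated data.

## References

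[1] Z.Z. Bai, D.R. Wang, D.J. Evans, On the convergence of asynchronous nested matrix multisplitting methods for linear systems, *J. Comput. Math.,* **17** (1999), 575–588.

[2] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Alg. Disc. Methods,* **6** (1985), 630–640.

[3] P.J. Lanzkron, D.J. Rose, D.B. Szyld, Convergence of nested classical iterative methods for linear systems, *Numer. Math.,* **58** (1991), 685–702.

[4] A. Frommer, D.B. Szyld, H-splittings and two-stage iterative methods, *Numer. Math.,* **63** (1992), 345–356.

[5] M.J. Castel, V. Migallón, J. Penadés, On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning, *Electron. Trans. Numer. Anal.,* **12** (2001), 88–112.

[6] E. Chow, A. Frommer, D.B. Szyld, Asynchronous Richardson iterations: theory and practice, arXiv:2009.02015, 2020.

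[7] F. Magoulès, D.B. Szyld, C. Venet, Asynchronous optimized Schwarz methods with and without overlap, *Numer. Math.,* **137** (2017), 199–227.

[8] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.,* **39** (1973), 235–241.

[9] S.P. Frankel, Convergence rates of iterative treatments of partial differential equations, *Math. Tables Aids Comput.,* **4** (1950), 65–75.

[10] C.R. Hwang, S.Y. Hwang-Ma, S.J. Sheu, Accelerating Gaussian diffusions, *Ann. Appl. Probab.,* **3** (1993), 897–913.

[11] A. Brandt, Algebraic multigrid theory: the symmetric case, *Appl. Math. Comput.,* **19** (1986), 23–56.

[12] C. Villani, Hypocoercivity, *Mem. Amer. Math. Soc.,* **202** (2009), no. 950.

[13] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[14] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.
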